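# A Short Proof of the Symmetry Classification for Three-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the classification, due to Gegenfurtner, Grillo and Montúfar, of the generic parameter fibers of three-layer bottleneck ReLU networks. The proof takes the first-layer preactivations as coordinates and examines the network along the positive coordinate axes. It uses linear algebra in place of weighted polyhedral complexes. We recover the description of the fibers, the sign criterion for identifiability, and the polynomial-time equivalence test. When no neuron is dead or linear, the same argument determines the entire fiber, including its nongeneric points.

## 1 Introduction

Different parameters of a neural network can compute the same function, and the set of all such parameters is called a *fiber*. Every fiber of a ReLU network is closed under permuting and positively rescaling hidden neurons. The basic question is what else it contains.

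Gegenfurtner, Grillo and Montúfar (2026), cited below as GGM, answer this question for generic three-layer networks whose first hidden layer is no wider than the input. They find three further sources of redundancy: dead neurons, linear neurons, and a first-layer hyperplane that is hidden by the second layer. Each can be read off from the signs of the second-layer weights and biases.

The difficult part is to show that this list is complete. Their proof goes through canonical polyhedral complexes, a structure theorem from tropical geometry, and a visibility theorem for first-layer hyperplanes. The visibility theorem rests in turn on results of Grillo and Montúfar (2026) about breakpoint complexes, cancellations and bending ridges. We show that the bottleneck case needs none of this.

### 1.1 Our Contributions

We reprove the bottleneck classification of GGM (their Propositions 10–12 and Theorem 13) under their genericity assumption.

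1. **An elementary proof.** A first-layer neuron that is switched off leaves the function constant along some direction. Near a point of a positive axis where the second layer is active, there is no such direction. Hence these points lie in the nonnegative orthant of *every* first layer that realizes the function. Together with the fact that a two-layer network breaks along whole hyperplanes, this determines the first layer.

2. **Arbitrary competitors.** Identifiability is defined against all parameters, whereas the argument in GGM compares two generic parameters. Our proof of the criterion makes no assumption on the competing parameter. It also gives the full fiber of a generic hiding parameter.

3. **One identity for both hiding symmetries.** The continuous and the discrete symmetry both hold because the ReLU of the hidden neuron can be deleted.

The proofs use no outside results.

### 1.2 Related Work

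The classification, the notion of hiding and the hiding symmetries are due to GGM. Theirs is the only earlier proof that we know of. For one hidden layer, fibers are described by Petzka et al. (2020) and Ramakrishnan (2026), and on the orthant by GGM. Our Lemmas 1 and 4 are this standard material, with proofs included.

For deep networks, Phuong and Lampert (2020) and Rolnick and Kording (2020) distinguish layers by the way the boundaries of later neurons bend at those of earlier ones. Grigsby et al. (2023) and Grillo and Montúfar (2026) develop this idea, and we use one explicit instance of it in Lemma 3. Bona-Pellissier et al. (2023) prove uniqueness under conditions imposed on both parameters.

Closest in technique is the extraction algorithm of Daniely and Granot (2023). They find second-layer neurons by searching the positive axes, and they orient an already recovered first-layer hyperplane by moving along a dual basis vector. They assume that the partial derivatives of the upper two layers never vanish, which excludes hiding. Dual bases also underlie the description of ReLU layers by Vallin et al. (2023). We apply the dual basis of the *competing* parameter, before anything is known about its hyperplanes.

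## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $e_k$ for the standard basis vectors, and $[\cdot]_+$ for the entrywise ReLU. Inequalities between vectors or matrices are entrywise.

**ReLU networks.** Fix an architecture $(d,n,p,m)$ with $d\ge n\ge2$. For a parameter $\theta=(W^{(\ell)},b^{(\ell)})_{\ell\in[3]}$, let $w_{ik}$ and $\beta_i$ be the entries of $W^{(2)}$ and $b^{(2)}$, let $v_i\in\mathbb R^m$ be the columns of $W^{(3)}$, and let $c=b^{(3)}$. With $z=W^{(1)}x+b^{(1)}$, the network computes

$$
f_\theta(x)=F_\theta([z]_+),\qquad F_\theta(y)=c+\sum_{i=1}^p v_i\,[h_i(y)]_+,\qquad h_i(y)=\beta_i+\sum_{k=1}^n w_{ik}y_k. \tag{1}
$$

Primed symbols refer to a second parameter $\eta$.

**Fibers and symmetries.** The fiber of $\theta$ is $\mathcal S(\theta)=\{\eta\mid f_\eta=f_\theta\}$. We write $\eta\sim\theta$ if the two parameters differ by permutations and positive rescalings of hidden neurons. We call $\theta$ *identifiable* if $\eta\sim\theta$ for every $\eta\in\mathcal S(\theta)$.

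**Sign patterns.** A second-layer neuron is *dead* if its row of $[W^{(2)},b^{(2)}]$ is nonpositive, *linear* if the row is nonnegative and nonzero, and *nonlinear* otherwise. Thus neuron $i$ is nonlinear exactly when $h_i$ changes sign on the open positive orthant. The parameter *hides* $j\in[n]$ if column $j$ of $[W^{(2)},b^{(2)}]$ is positive and all other entries are nonpositive. It is *non-hiding* if it hides no index.

**Generic parameters.** We use "generic" in the sense of GGM. Appendix A recalls the definition and checks the only consequences that we need:

- **(G1)** $W^{(1)}$ has rank $n$.
- **(G2)** $\sum_{i\in S}w_{ik}v_i\ne0$ for every $k$ and every nonempty $S\subseteq[p]$. In particular, all $w_{ik}$ and $v_i$ are nonzero.
- **(G3)** All $\beta_i$ are nonzero, and no two of the $h_i$ vanish at the same point $te_j$ with $t>0$.
- **(G4)** If $p\ge2$, then no two columns of $W^{(2)}$ are proportional.

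**Breakpoints.** A *breakpoint* of a function is a point near which it is not affine.

**Lemma 1.** *Let $F=c+\sum_i v_i[h_i]_+$ on an open convex set $O$, with arbitrary affine functions $h_i$. For a hyperplane $H$ meeting $O$, put $\omega(H)=\sum_{i:\{h_i=0\}=H}\|\nabla h_i\|\,v_i$. Then $\omega(H)$ depends only on $F|_O$, and the breakpoint set of $F$ in $O$ is the union of the sets $H\cap O$ with $\omega(H)\ne0$.*

*Proof.* Since $[h]_+=(h+|h|)/2$, the function $F-\frac12\sum_H\omega(H)\operatorname{dist}(\cdot,H)$ is affine on $O$. So the normal derivative of $F$ jumps by $\omega(H)$ on a dense subset of $H\cap O$. The claim follows because the breakpoint set is closed in $O$. ∎

## 3 Geometry along the Positive Axes

In this section, $\theta$ is generic without dead neurons and $\eta\in\mathcal S(\theta)$ is arbitrary. By (G1), the map $x\mapsto z$ is onto. We therefore regard $f=f_\theta$ as a function of $z\in\mathbb R^n$ and write $\partial_k=\partial/\partial z_k$. The two lemmas below are proved in Appendix B.

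**Active points.** *Axis $j$* is the ray $\{te_j\mid t>0\}$. A *crossing* is a point of an axis at which some $h_i$ vanishes. There are finitely many crossings. Every nonlinear neuron $i$ has one, on each axis $j$ with $w_{ij}\beta_i<0$.

A point $q$ of an axis is *active* if it is not a crossing and $h_i(q)>0$ for some $i$. By (1) and (G2), whenever $[z]_+$ is close to an active point $q$,

$$
f(z)=\text{const}+\sum_{k=1}^n\alpha_k[z_k]_+,\qquad \alpha_k=\sum_{i:\,h_i(q)>0}w_{ik}v_i\ne0. \tag{2}
$$

We call an axis active if it contains an active point. Axis $j$ is active exactly when some $\beta_i$ or some $w_{ij}$ is positive. As no neuron is dead, some axis is active, and axis $j$ is the only one exactly when $\theta$ hides $j$. So *a non-hiding parameter has at least two active axes*.

**Lemma 2.** *The first-layer preactivation of $\eta$ is $z'=Bz+b$ with $B$ invertible. Moreover:*

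1. *$z'\ge0$ at every active point.*
2. *If $\theta$ is non-hiding, then each row of $B$ has at most one positive entry, and $b\ge0$.*

**Rigidity of first-layer hyperplanes.** In the absence of linear neurons, $\eta$ shares all but at most one of the first-layer hyperplanes of $\theta$.

**Lemma 3.** *Suppose that all second-layer neurons of $\theta$ are nonlinear. Then there are an active axis $j$, a set $I\subseteq[n]\setminus\{j\}$, a sign $\varepsilon$ and real numbers $\lambda_k,s$ such that, up to $\sim$,*

$$
z'_j=\varepsilon\Big(z_j-\sum_{k\in I}\lambda_kz_k\Big)+s,\qquad z'_k=-z_k\ \ (k\in I),\qquad z'_k=z_k\ \ (k\notin I\cup\{j\}). \tag{3}
$$

*For each $k\in I$,*

$$
\partial_kf+\lambda_k\,\partial_jf=0\quad\text{almost everywhere on }\{z_k>0\}. \tag{4}
$$

## 4 Layerwise Fibers

Once the first layers agree, it remains to compare two-layer networks on the orthant. Call a parameter *reduced* if its nonlinear neurons have nonzero output weights and pairwise distinct hyperplanes $\{h_i=0\}$. Generic parameters are reduced by (G2) and (G3), since each of these hyperplanes meets an axis.

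**Lemma 4.** *Let $\theta$ and $\eta$ have the same first layer, of rank $n$, and let $\theta$ be reduced.*

1. *Let $\eta$ be reduced, with any second-layer width. Then $f_\eta=f_\theta$ if and only if, up to $\sim$, the nonlinear neurons correspond bijectively with $h'_i=\pm h_i$ and $v'_i=v_i$, and*
$$
c'+\sum_{i\text{ linear in }\eta}v'_ih'_i\;=\;c+\sum_{i\text{ linear in }\theta}v_ih_i+\sum_{i\in S}v_ih_i, \tag{5}
$$
*where $S$ is the set of nonlinear neurons with $h'_i=-h_i$.*
2. *Let $\theta$ satisfy (G2) and have only nonlinear neurons. Then $\eta\in\mathcal S(\theta)$ implies $\eta\sim\theta$.*

The proof is in Appendix C. The linear and constant parts of (5) are the factorization and bias equations in the semi-algebraic description of GGM (Proposition 5).

## 5 Symmetries from Layer Composition

Let $\theta$ be generic and hide $j$. Neuron $i$ crosses axis $j$ at $t_ie_j$, where $t_i=-\beta_i/w_{ij}>0$, and the $t_i$ are distinct by (G3).

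**Definition 5.** A pair $(I,s)$ with $I\subseteq[n]\setminus\{j\}$ is *admissible* if $s\ge-\min_it_i$ and, for each $k\in I$, there is a number $\lambda_k$ with $w_{ik}=-\lambda_kw_{ij}$ for all $i$. The parameter $\theta^{I,s}$ has first layer (3) with $\varepsilon=1$, second-layer biases $\beta_i-sw_{ij}$, and all other entries as in $\theta$.

**Lemma 6.** *If $(I,s)$ is admissible, then $\theta^{I,s}\in\mathcal S(\theta)$.*

The proof is in Appendix D.

**The continuous symmetry.** The parameters $\theta^{\emptyset,s}$ form the translation family $T_j(\theta)$ of GGM. If $p\ge2$, then (G4) allows only $I=\emptyset$.

**The discrete symmetry.** If $p=1$, then every $I$ is allowed. Under the normalization $|w_{1k}|=1$ we have $\lambda_k=1$. Then $\theta^{I,0}$ is the flipped parameter $M_I\cdot\theta$ of GGM, and varying $s$ gives $T_j(M_I\cdot\theta)$.

## 6 Three-Layer Bottleneck Fibers

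The next two propositions say that there are no further symmetries. Both are proved in Appendix E.

**Non-hiding parameters.** Here a second active axis removes the freedom left in (3). The result contains Proposition 10 of GGM.

**Proposition 7.** *Let $\theta$ be generic, non-hiding and without dead neurons, and let $\eta\in\mathcal S(\theta)$. If $\eta$ is generic, or if $\theta$ has no linear neurons, then $\eta$ has the same first layer as $\theta$ up to $\sim$. In particular, the generic points of $\mathcal S(\theta)$ are, up to $\sim$, exactly the generic parameters that have this first layer and satisfy the conditions of Lemma 4(1).*

**Hiding parameters.** Here we evaluate (4) along the only active axis, where the second-layer neurons switch on one at a time.

**Proposition 8.** *Let $\theta$ be generic and hide $j$. An arbitrary parameter $\eta$ lies in $\mathcal S(\theta)$ if and only if $\eta\sim\theta^{I,s}$ for some admissible pair $(I,s)$.*

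Up to $\sim$, the fiber is thus $T_j(\theta)$ when $p\ge2$, and $\bigcup_IT_j(M_I\cdot\theta)$ when $p=1$ and $\theta$ is normalized. Restricting to generic $\eta$ gives Propositions 11 and 12 of GGM.

**Characterization of identifiability.**

**Theorem 9** (GGM, Theorem 13). *Let $d\ge n\ge2$. A generic parameter $\theta$ of the architecture $(d,n,p,m)$ fails to be identifiable exactly when the matrix $[W^{(2)},b^{(2)}]$ has*

1. *a negative row, or*
2. *a positive row, or*
3. *a positive column $j\in[n]$ and negative entries everywhere else.*

*Proof.* If none of the conditions holds, then $\theta$ is non-hiding and all its second-layer neurons are nonlinear. Proposition 7 and Lemma 4(2) give $\eta\sim\theta$ for every $\eta\in\mathcal S(\theta)$.

Conversely, each condition yields infinitely many points of the fiber with the same weight matrices as $\theta$, one for each $t>0$. For a negative row $i$, decrease $\beta_i$ by $t$. For a positive row $i$, increase $\beta_i$ by $t$ and subtract $tv_i$ from $c$. Under condition 3, take $\theta^{\emptyset,t}$. Only finitely many of these parameters are equivalent to $\theta$: the rows of $W^{(1)}$ and $W^{(2)}$ are nonzero, so the two permutations determine all scaling factors. ∎

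The same statements give the equivalence test of GGM (Proposition 14); see Appendix E.3.

**Corollary 10.** *For two generic parameters with rational entries, one can decide in polynomial time whether $f_\theta=f_\eta$.*

## 7 Conclusion, Limitations, and Outlook

The bottleneck classification follows from the local formula (2) and the two-layer Lemma 1. We have not revisited the other results of GGM, such as the dimension formulas for two-layer fibers, non-localizability, and conserved quantities.

The assumption $n\ge2$, which GGM also make in their Theorems 2 and 13, is necessary. Indeed, $[1-[x]_+]_+=1-[1-[1-x]_+]_+$ gives two generic non-hiding networks with different first layers.

We do not classify the nongeneric points of the fiber when $\theta$ has dead or linear neurons. For $n>d$ the preactivations are no longer coordinates, so an extension to wider networks would need a substitute for the axes.

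## References

- J. Bona-Pellissier, F. Bachoc and F. Malgouyres. Parameter identifiability of a deep feedforward ReLU neural network. *Machine Learning*, 2023. arXiv:2112.12982.
- A. Daniely and E. Granot. An exact poly-time membership-queries algorithm for extracting a three-layer ReLU network. *ICLR*, 2023. arXiv:2105.09673.
- J. M. Gegenfurtner, M. Grillo and G. Montúfar. The symmetries of three-layer ReLU networks. arXiv:2605.18319, 2026.
- J. E. Grigsby, K. Lindsey and D. Rolnick. Hidden symmetries of ReLU networks. *ICML*, 2023.
- M. Grillo and G. Montúfar. Most ReLU networks admit identifiable parameters. arXiv:2605.03601, 2026.
- H. Petzka, M. Trimmel and C. Sminchisescu. Notes on the symmetries of 2-layer ReLU-networks. *Northern Lights Deep Learning Workshop*, 2020.
- M. Phuong and C. H. Lampert. Functional vs. parametric equivalence of ReLU networks. *ICLR*, 2020.
- P. Ramakrishnan. A complete symmetry classification of shallow ReLU networks. arXiv:2604.14037, 2026.
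- D. Rolnick and K. P. Kording. Reverse-engineering deep ReLU networks. *ICML*, 2020. arXiv:1910.00744.
- J. Vallin, K. Larsson and M. G. Larson. The geometric structure of fully-connected ReLU layers. arXiv:2310.03482, 2023.

## Appendix A: Generic Parameters

GGM (Appendix B.2) impose two conditions on a generic parameter.

The first is that every product $W^{(\ell)}D_{S_{\ell-1}}\cdots D_{S_1}W^{(1)}$ has the largest possible rank, where $D_S$ is the coordinate projection onto $S$. For $W^{(1)}$ this is (G1). For $W^{(3)}D_SW^{(2)}D_{\{k\}}W^{(1)}$ it gives (G2), and for $W^{(2)}D_{\{j,k\}}W^{(1)}$ it gives (G4).

The second is that each face of codimension $r$ in the subdivision by activation patterns lies on the bent hyperplanes of exactly $r$ neurons. The bent hyperplane of a neuron is the zero set of its preactivation on those closed cells of the preceding layers where it is nonconstant. If $\beta_i=0$, then the face $\{z=0\}$ has codimension $n$ and lies on at least $n+1$ of them. If two of the $h_i$ vanish at $te_j$, then the face $\{z_j=t,\ z_k\le0\text{ for }k\ne j\}$ has codimension one and lies on at least two. This proves (G3).

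## Appendix B: Geometry along the Positive Axes

### B.1 Proof of Lemma 2

Let $q$ be an active point on axis $j$, and let $u\in\mathbb R^n$. By (2), the derivative of $f$ along $u$ near $q$ is $\sum_{k:z_k>0}u_k\alpha_k$. Evaluate it first where only $z_j$ is positive, and then where exactly one further coordinate is positive. As all $\alpha_k$ are nonzero, we obtain:

**(a)** If $f$ is constant along $u$ near $q$, then $u=0$.

Formula (2) also holds near $q-te_k$ for $k\ne j$ and $t>0$. There the same argument applies to every coordinate except the $k$-th:

**(b)** If $f$ is constant along $u$ near $q-te_k$, then $u\in\mathbb Re_k$.

If $x\in\ker W'^{(1)}$, then $f$ is everywhere constant along $W^{(1)}x$, so $W^{(1)}x=0$ by (a). Since $\dim\ker W'^{(1)}\ge d-n=\dim\ker W^{(1)}$, the two kernels agree. Hence $z'=Bz+b$ with $B$ invertible.

Let $u_l=B^{-1}e_l\neq0$. Moving along $u_l$ changes only $z'_l$, so

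$$
f\text{ is constant along }u_l\text{ on the half-space }\{z'_l<0\}. \tag{6}
$$

Together with (a), this proves part 1.

Now let $\theta$ be non-hiding, so that at least two axes are active. Suppose $B_{lk}>0$, and take an active point $q$ on an axis other than $k$. For large $t$ we have $z'_l(q-te_k)<0$, so $u_l\in\mathbb Re_k$ by (6) and (b). For a given $l$ this can hold for only one $k$, so row $l$ of $B$ has at most one positive entry. In particular, some active axis $j$ has $B_{lj}\le0$. An active point $q$ on this axis gives $b_l\ge z'_l(q)\ge0$. ∎

### B.2 Proof of Lemma 3

We first find an active axis $j$ such that each hyperplane $\{z_k=0\}$ with $k\ne j$ is one of the hyperplanes $\{z'_l=0\}$. We use the fact that if finitely many hyperplanes cover a nonempty open subset of an affine subspace, then one of them contains that subspace.

**One neuron.** Let $p=1$, and take any active point $q$, say on axis $j$. Near $q$ we have $\partial_jf\ne0$, so the only second-layer preactivation of $\eta$ is nowhere negative there. Thus $f$ is an affine function of $[z']_+$ near $q$, and its breakpoints near $q$ lie on the hyperplanes $\{z'_l=0\}$. By (2), these breakpoints include an open piece of $\{z_k=0\}$ for each $k\ne j$, as required.

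**Several neurons.** Let $p\ge2$. We choose a crossing $te_j$ on an active axis such that the line $\mathbb Re_j$ contains a point with $z'\ge0$ on each side of it.

- If $\theta$ hides $j$, take the last crossing on axis $j$. It has active points on both sides, and Lemma 2(1) applies.
- If $\theta$ is non-hiding, then $z'(0)\ge0$ by Lemma 2(2), so any crossing followed by an active point will do. If some $\beta_i$ is negative, take a crossing of neuron $i$. Otherwise take the first crossing on any axis that has one. By (G3), the other $p-1$ neurons are still positive there.

Let $i$ be the unique neuron vanishing at $te_j$. Fix $k\ne j$ and put

$$
\tau=\{z\mid z_j=t,\ z_k=0,\ z_r<0\text{ for all }r\ne j,k\}.
$$

On $\tau$ we have $[z]_+=te_j$. So on a small ball around any point of $\tau$, the function $f$ is the sum of an affine function of $(z_j,[z_k]_+)$ and the term

$$
v_i\,\big[\,w_{ij}(z_j-t)+w_{ik}[z_k]_+\,\big]_+ .
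$$

In this ball, the points of the hyperplane $\{z_j=t\}$ are breakpoints when $z_k<0$ and are not breakpoints when $z_k>0$. By Lemma 1, $f$ is not a two-layer network on any such ball. But $f=f_\eta$ is a two-layer network near every point at which no $z'_l$ vanishes.

Hence the hyperplanes $\{z'_l=0\}$ cover $\tau$, and one of them contains $\{z_j=t,\ z_k=0\}$. That is,

$$
z'_l=\mu(z_j-t)+\nu z_k
$$

for some $l,\mu,\nu$. This function is nonnegative at points of $\mathbb Re_j$ on both sides of $te_j$. Therefore $\mu=0$, as required.

**The remaining neuron.** Up to $\sim$, we now have $z'_k=\pm z_k$ for all $k\ne j$. Let $I$ be the set of indices with the minus sign. Since $B$ is invertible, we may rescale the remaining neuron to

$$
z'_j=\varepsilon\Big(z_j-\sum_{k\ne j}\lambda_kz_k\Big)+s,\qquad\varepsilon=\pm1.
$$

For $k\ne j$ we then have $u_k=\pm(e_k+\lambda_ke_j)$. By (6), $\partial_kf+\lambda_k\partial_jf=0$ almost everywhere on $\{z'_k<0\}$. For $k\in I$, this is (4). For $k\notin I$, evaluate it at points with $z_k<0$ near an active point of axis $j$. By (2) we get $\lambda_k\alpha_j=0$, so $\lambda_k=0$. This proves (3). ∎

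## Appendix C: Layerwise Fibers

*Proof of Lemma 4.* The map $x\mapsto[z]_+$ is onto the nonnegative orthant. So $f_\eta=f_\theta$ if and only if $F_\eta=F_\theta$ on the open positive orthant.

For part 1, suppose that the functions agree. By Lemma 1, the nonlinear neurons of the two parameters have the same hyperplanes and the same weights $\omega$. After permuting and rescaling, $h'_i=\pm h_i$, and hence $v'_i=v_i$. Given such a correspondence, the identity $[-h]_+=[h]_+-h$ shows that $F_\eta=F_\theta$ is equivalent to (5). This proves both directions.

For part 2, $F_\theta$ breaks along $p$ distinct hyperplanes in the open orthant. Each of the $p$ neurons of $\eta$ must supply one of them, so $\eta$ is reduced and has only nonlinear neurons. Now (5) reads $\sum_{i\in S}v_ih_i=c'-c$. Comparing coefficients of $y_1$ and using (G2) gives $S=\emptyset$, and then $c'=c$. ∎

## Appendix D: Fibers from Layer Composition

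*Proof of Lemma 6.* For any parameter that hides $j$,

$$
\big[h_i([z]_+)\big]_+=\Big[\beta_i+w_{ij}z_j+\sum_{k\ne j}w_{ik}[z_k]_+\Big]_+,
$$

because both sides vanish when $z_j\le0$. The parameter $\theta^{I,s}$ also hides $j$, since its second-layer biases are $-w_{ij}(t_i+s)\le0$. The right-hand side is the same for $\theta^{I,s}$ as for $\theta$. Indeed, the two occurrences of $s$ cancel, and each $k\in I$ contributes

$$
-\lambda_kw_{ij}z_k+w_{ik}[-z_k]_+=w_{ik}\big(z_k+[-z_k]_+\big)=w_{ik}[z_k]_+.\qquad∎
$$

## Appendix E: Three-Layer Bottleneck Fibers

### E.1 Fibers of Non-Hiding Parameters

*Proof of Proposition 7.* We show that the first layers agree. The last assertion then follows from Lemma 4(1).

**Case 1: $\theta$ has no linear neuron.** Apply Lemma 3, and let $q$ be an active point on an axis other than $j$. If $k\in I$, then evaluating (4) near $q$ at points with $z_j<0<z_k$ gives $\alpha_k=0$, which is false. So $I=\emptyset$ and $z'_j=\varepsilon z_j+s$, where $s\ge0$ by Lemma 2(2).

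Suppose $s>0$. On $O=\{z'>0\}$, the function $f=f_\eta$ is a two-layer network with $p$ neurons, so its breakpoints in $O$ lie on at most $p$ hyperplanes. However, each of the following $p+1$ distinct hyperplanes has an open piece of breakpoints in $O$.

- *The hyperplane $\{z_j=0\}$.* Its points near $q$ with all other coordinates positive lie in $O$, and they are breakpoints by (2).
- *The hyperplanes $\{h_i=0\}$ for $i\in[p]$.* Across the nonempty piece $\{h_i=0,\ z>0\}$, the derivative $\partial_jf$ jumps by $\pm w_{ij}v_i\ne0$. So this piece avoids $\{z'_j<0\}$, where $\partial_jf=0$. It is not contained in $\{z'_j=0\}$, because $h_i$ involves all $n\ge2$ coordinates. Hence it meets $O$.

This contradiction shows that $s=0$. Since axis $j$ is active, Lemma 2(1) gives $\varepsilon=1$.

**Case 2: $\theta$ has a linear neuron and $\eta$ is generic.** All but finitely many points of each axis are active, so $B\ge0$ by Lemma 2(1). By Lemma 2(2) and the invertibility of $B$, we have $z'=z+b$ with $b\ge0$, up to $\sim$.

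Suppose $b_k>0$. Near an active point of an axis $j\ne k$, choose a point with $-b_k<z_k<0$ around which each second-layer preactivation of $\eta$ has constant sign, possibly zero. Let $S$ be the set of those that are positive. By (2), we have $\partial_jf\ne0$ and $\partial_kf=0$ at this point. The first fact gives $S\ne\emptyset$. As $z'_k>0$, the second gives $\sum_{i\in S}w'_{ik}v'_i=0$. This contradicts (G2) for $\eta$, so $b=0$. ∎

### E.2 Fibers of Hiding Parameters

*Proof of Proposition 8.* One direction is Lemma 6. For the other, let $\eta\in\mathcal S(\theta)$. All second-layer neurons of $\theta$ are nonlinear and axis $j$ is the only active one, so Lemma 3 applies with this $j$.

The active points are the points $te_j$ with $t>\min_it_i$ and $t\notin\{t_1,\dots,t_p\}$. Lemma 2(1) gives $\varepsilon t+s\ge0$ for all these $t$. Hence $\varepsilon=1$ and $s\ge-\min_it_i$. For $k\in I$, evaluating (4) near $te_j$ by means of (2) gives

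$$
\sum_{i:\,t_i<t}(w_{ik}+\lambda_kw_{ij})\,v_i=0.
$$

The $t_i$ are distinct, so the terms enter this sum one at a time as $t$ grows. Every term therefore vanishes, and $w_{ik}=-\lambda_kw_{ij}$ for all $i$.

Thus $(I,s)$ is admissible and, up to $\sim$, $\eta$ has the first layer of $\theta^{I,s}$. That parameter has the same $W^{(2)}$ and $W^{(3)}$ as $\theta$, so it satisfies (G2) and has only nonlinear neurons. It is reduced, because its second-layer hyperplanes meet $\mathbb Re_j$ in the distinct points $(t_i+s)e_j$. Lemmas 6 and 4(2) now give $\eta\sim\theta^{I,s}$. ∎

### E.3 Deciding Equivalence

*Proof of Corollary 10.* Delete the dead neurons of both parameters. This preserves the functions and (G1)–(G3), which are the only genericity properties used in Appendices B–E. Name the parameters so that $\theta$ has at least as many second-layer neurons left as $\eta$. If none is left, compare the output biases.

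Otherwise, the conclusions of Propositions 7 and 8 about the first layer still apply. Case 2 of E.1 does not use the second-layer width of $\eta$, and in the other cases we may pad $\eta$ with neurons of output weight zero. So $f_\eta=f_\theta$ forces the first layer of $\eta$ to be, up to $\sim$, that of $\theta$ in the non-hiding case and that of some $\theta^{I,s}$ in the hiding case. In the hiding case, the signs in $z'_k=\pm z_k$ determine $I$, and the remaining neuron then determines $s$.

Test this condition by comparing rows up to positive factors, and reject if it fails. If it holds, replace $\theta$ by $\theta^{I,s}$ where applicable, align the first layers, and test the conditions of Lemma 4(1). Altogether we perform polynomially many proportionality tests and check one identity between affine maps. ∎
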